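# TREEDEPTH, CYCLE RANK AND OBLIVIOUS REDUCTIONS WITH CONSTANT LOSS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $G$ be a directed or undirected graph with positive integer vertex costs and $k$ terminals. Delete the vertices one at a time, charging the cost of each to every vertex of its current strong component. The *depth* of a vertex is the total that it is charged. We prove that a $\beta$-approximation algorithm for balanced separators, used as a black box, yields one deletion order that is within $O(\beta)$ of optimal for every monotone symmetric norm of the terminal depths. Thus the logarithmic loss of recursive partitioning is unnecessary for these problems.

In randomized polynomial time we obtain the ratio $O(\sqrt{\log k})$. For unit costs we approximate treedepth within $O(\sqrt{\log t})$, where $t$ is the treewidth, and cycle rank within $O(\sqrt{\log \mathrm{OPT}})$. On undirected graphs that exclude a fixed minor, the ratio is constant for arbitrary costs. The same proof shows that every distribution on deletion orders can be replaced by a single order in which each depth is at most a constant times its expectation.

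**Key words.** approximation algorithm, graph partitioning, treedepth, cycle rank, balanced separator

## 1. Introduction.

### 1.1. Background.

The divide-and-conquer method of Leighton and Rao [19] turns an algorithm for finding one cut into algorithms for finding hierarchies of cuts. Its guarantees are typically a product of two factors: the approximation ratio for a single cut, and the $\log n$ levels of the recursion. Arora, Rao and Vazirani [3] reduced the first factor to $O(\sqrt{\log n})$.

*Treedepth*, the minimum height of an elimination tree, is a basic example. It measures the parallel time of sparse Cholesky factorization. Recursive separation approximates it within $O(\log^2 n)$ [6], and within $O(\log^{3/2} n)$ using the separators of Feige, Hajiaghayi and Lee [14]. The directed analogue is *cycle rank*, which Eggan [13] introduced to study star height. Gruber [17] approximated it within $O(\log^{3/2} n)$. These analyses compare each level separately with the whole optimum.

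Moitra [21] asked when guarantees for cut problems can be made independent of the graph size by a black-box reduction. His reductions pass through a vertex sparsifier and are *oblivious*: they do not depend on the objective being optimized. Their price is the quality of the sparsifier, which for sparsifiers on the $k$ terminals is $\tilde\Theta(\sqrt{\log k})$ in the worst case [20], [22]. They also inherit the recursion loss of the algorithm that is run afterwards. We ask for a reduction that has neither loss.

META QUESTION 1. *Which problems about a hierarchy of cuts reduce to finding a single cut, obliviously to the objective and with only a constant loss?*

We show that problems about the depths in a hierarchy of vertex separators do. This holds with arbitrary costs and terminals, and in directed graphs.

### 1.2. Elimination Orders.

Let $G=(V,E)$ be a directed graph with positive integer costs $c$ on its vertices, and let $K\subseteq V$ be a set of $k$ terminals. An undirected edge is regarded as two opposite arcs. An *order* $\sigma$ deletes the vertices one at a time. When $u$ is deleted, every vertex in its current strong component, including $u$, is charged $c(u)$. We write $\mathrm{depth}_\sigma(v)$ for the total charge to $v$.

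With unit costs, $\min_\sigma\max_{v\in V}\mathrm{depth}_\sigma(v)$ is the treedepth of an undirected graph. For a loopless directed graph it is the cycle rank plus one. Our structural result is that the achievable upper bounds on depths form a convex set, up to a constant factor.

THEOREM 1.1. *There is an absolute constant $C$ with the following property. For every $G$ and $c$, and every distribution on orders $\pi$, there is an order $\sigma$ such that*
$$\mathrm{depth}_\sigma(v)\le C\cdot \mathbb E_\pi[\mathrm{depth}_\pi(v)]\qquad\text{for all } v\in V.$$

Repeated sampling gives this statement with $O(\log n)$ in place of $C$. To obtain a constant, we pay for each separator with the part of the expected depth that it removes. The difficulty is that every terminal that is charged must benefit, and we do not know in advance at what scale of cost this can be arranged.

We therefore treat all scales together. We construct tree-like decompositions of widths $b,b/2,b/4,\dots$, and then use them in reverse, starting with the cheapest. A component moves on to a more expensive decomposition only until it has gained enough to pay for its charges. Those charges form a geometric series.

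### 1.3. Constructive Results and Applications.

A *$\beta$-separator algorithm* finds a $3/4$-balanced vertex separator that costs at most $\beta$ times the cheapest $1/2$-balanced one (Definition 2.1).

THEOREM 1.2. *There is an absolute constant $C$ with the following property. Suppose we are given $G$, $c$, $K$, positive integer weights $w$ on $K$, and a $\beta$-separator algorithm for the induced subgraphs of $G$. With polynomially many steps and calls to that algorithm, we can find an order $\sigma$ such that, for every order $\pi$ and every $D\ge0$,*
$$w\{v\in K:\mathrm{depth}_\sigma(v)>C\beta D\}\ \le\ 8\,w\{v\in K:\mathrm{depth}_\pi(v)>D\}.$$

Taking $D$ to be the optimal maximum depth makes the right side zero. So $\sigma$ is an $O(\beta)$-approximation for maximum depth. With $w\equiv1$, it is simultaneously an $O(\beta)$-approximation for every monotone symmetric norm.

The table lists the consequences, which are proved in §6. The algorithms are randomized and run in polynomial time, except in the last row.

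| Problem | Earlier ratio | This paper |
|---|---|---|
| Treedepth | $O(\log^{3/2}n)$ [6], [14] | $O(\sqrt{\log n})$ |
| Treedepth at treewidth $t$ | $O(t\log^{3/2}t)$ [11] | $O(\sqrt{\log t})$ |
| Cycle rank | $O(\log^{3/2}n)$ [17] | $O(\sqrt{\log \mathrm{OPT}})$ |
| Arbitrary costs, $k$ terminals, all monotone symmetric norms | | $O(\sqrt{\log k})$ |
| Worst-case search in trees with query costs | $O(\sqrt{\log n})$ [12] | $O(1)$ |
| Cycle rank in time $2^{O(\mathrm{OPT})}n^{O(1)}$ | | $O(1)$ |

We know of no earlier polynomial-time $o(\log n)$-approximation for treedepth or cycle rank. Bonnet [7] gives a recent account of the known ratios for undirected width parameters.

The closest precedent concerns an average. Charikar and Chatziafratis [9] and Cohen-Addad et al. [10] showed that recursive sparsest cut loses only a constant for hierarchical clustering, which is an edge version of average depth. An average can be charged level by level, but this does not control the deepest vertex. For min-max *linear* layouts, Bansal, Katzelnick and Schwartz [4] and Anand [2] reduced the recursion loss by new region-growing procedures, obtaining ratios $\log^{1+o(1)}n$ and $O(\log n)$.

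## 2. Preliminaries.

### 2.1. Sequences and Separators.

Throughout, *component* means strong component. A set is *connected* if it is nonempty and induces a strongly connected subgraph. Inside asymptotic notation, $\log x$ means $\log(x+2)$.

A *sequence* is a list of distinct vertices, not necessarily all of them. It is run, and it charges vertices, in the same way as an order. Deleting a set $W$ charges each vertex at most $c(W)$, and it charges nothing in components disjoint from $W$.

CLAIM 1. *Run sequences $\sigma_0,\sigma_1,\dots$ one after another, skipping vertices that are already deleted. During $\sigma_j$, each vertex is charged no more than it would be if $\sigma_j$ were run alone.*

*Proof.* Earlier deletions can only make components smaller. □

Let $Y\subseteq V$, and let $\nu$ be a nonnegative integer weighting of $K\cap Y$ with $\nu(Y)>0$. A set $F\subseteq Y$ is *$\gamma$-balanced* if every component of $G[Y]-F$ has weight at most $\gamma\,\nu(Y)$. Let $\mathrm{sep}(Y,\nu)$ be the least cost of a $1/2$-balanced set.

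DEFINITION 2.1. *Given $Y$ and $\nu$, a $\beta$-separator algorithm returns a $3/4$-balanced set $F$ with $c(F)\le\beta\cdot\mathrm{sep}(Y,\nu)$. We take $\beta$ to be a positive integer.*

### 2.2. Fractional Orders and Tests.

A *fractional order* is a family of numbers $x_v(u)\ge0$, for $v\in K$ and $u\in V$. The intended meaning of $x_v(u)$ is the probability that $u$ charges $v$. For $X\subseteq V$ put
$$L_X(v)=\sum_{u\in X}c(u)\,x_v(u).$$

DEFINITION 2.2. *A* test *consists of $Y$ and $\nu$ as above, together with disjoint sets $X_1,\dots,X_r\subseteq Y$ that cover the support of $\nu$ and satisfy $\nu(X_j)\le\nu(Y)/4$. Its* value *is*
$$\mathrm{val}(x)=\frac1{\nu(Y)}\sum_{j}\sum_{v\in X_j\cap K}\nu(v)\,L_{Y\setminus X_j}(v).$$
*The test is* passed *if the set $F$ that the separator algorithm returns on $(Y,\nu)$ has $c(F)\le8\beta\cdot\mathrm{val}(x)$.*

The value counts only the charges that a terminal receives from outside its own set. In a true order, these charges already pay for a separator.

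LEMMA 2.3. *Let $\pi$ be an order and let $O\subseteq K$. Set $x_v(u)=1$ if $v\notin O$ and $u$ charges $v$ in $\pi$, and set $x_v(u)=0$ otherwise. Then every test has*
$$\mathrm{val}(x)\ \ge\ \Big(\frac14-\frac{\nu(O)}{\nu(Y)}\Big)\,\mathrm{sep}(Y,\nu).$$

*Proof.* Normalize so that $\nu(Y)=1$. We may assume that $\nu(O)\le1/4$. Let $D_u$ be the set of vertices that $u$ charges, and let
$$F^*=\{u\in Y:\nu(D_u)>1/2\}.$$
If $C$ is a component of $G[Y]-F^*$ and $u$ is its first vertex in $\pi$, then $C\subseteq D_u$. Hence $\nu(C)\le1/2$, and so $c(F^*)\ge\mathrm{sep}(Y,\nu)$.

Fix $u\in F^*$. Remove from $D_u$ the set $O$ and the set $X_j$ that contains $u$, if there is one. Weight at least $1/4-\nu(O)$ remains. Every remaining terminal counts $c(u)$ in its term of $\mathrm{val}(x)$. Summing over $u\in F^*$ proves the lemma. □

## 3. Rounding a Fractional Order.

The purpose of this section is to prove the following theorem.

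THEOREM 3.1. *Suppose that $L_V(v)\le H$ and $c(v)\le2H$ for every terminal $v$. With polynomially many steps and calls to a $\beta$-separator algorithm, we can find either a test that is not passed, or a sequence that deletes every terminal and charges each vertex of $G$ at most $O(\beta H)$. Every test used has $\nu(Y)=O(\beta H)$.*

We may assume that $K\neq\emptyset$. The algorithm stops as soon as a test fails, so we also assume that all the tests it makes are passed. After multiplying the costs and $H$ by 16, every vertex costs at least 16.

In §§3.1–3.3 we fix a set $Y\subseteq V$ and a positive integer $s$, and we work in $G[Y]$.

### 3.1. Decompositions.

DEFINITION 3.2. *A* decomposition *of $G[Y]$ is a rooted tree whose nodes $t$ carry sets $Z_t\subseteq Y$. The root carries $Y$, and a child carries a subset of its parent's set. Each node has a* guard *$F_t\subseteq Y$, and each internal node has a* splitter *$B_t\subseteq Y$, such that:*

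* (D1) *every connected set that avoids $F_t$ is contained in $Z_t$ or is disjoint from $Z_t$;*
* (D2) *every connected subset of $Z_t\setminus B_t$ is contained in the set of some child of $t$.*

*The* width *is the largest cost of a guard or splitter.*

We identify a leaf with its set, which may be empty or large. Intersecting all the sets with some $Y'\subseteq Y$ gives a decomposition of $G[Y']$ of no greater width.

A *root weighting* is a nonnegative integer weighting $\rho$ of $Y$ with $\rho(Y)=5s$. Given $F\subseteq Y$, call a component $C$ of $G[Y]-F$ *light* if
$$c(F)+\rho(C)\le5s-s/16.$$

The next lemma is a weighted form of the procedure of Robertson and Seymour [24], and of its directed version [18].

LEMMA 3.3. *Fix a family of "good" sets that contains $\emptyset$ and is closed under taking subsets. Suppose that for every root weighting we can find $F$ with $c(F)\le4s$ such that each component of $G[Y]-F$ is light or good. Then polynomially many such steps give a decomposition of width at most $10s$ whose leaves are good.*

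*Proof.* The root has an empty guard and an empty splitter. Its children are the components of $G[Y]$, with empty guards. Every unprocessed node will be a component $Z$ of $G[Y]-F_Z$, where $F_Z$ is its guard and $c(F_Z)\le5s$. To process it, choose any $u\in Z$.

If $c(F_Z)+c(u)\le5s$, use the splitter $\{u\}$. The children are the components of $G[Z]-u$, each with guard $F_Z\cup\{u\}$.

Otherwise let $\rho$ equal $c$ on $F_Z$, equal $5s-c(F_Z)$ at $u$, and vanish elsewhere. Obtain $F$ from the hypothesis, and use the splitter $F\cap Z$. The children are the components $Z'$ of $G[Z\setminus F]$. Let $C$ be the component of $G[Y]-F$ that contains $Z'$.

* If $C$ is not light, then it is good. We make $Z'$ a leaf with guard $F_Z\cup F$, of cost at most $9s$.
* If $C$ is light, we give $Z'$ the guard $F'=F\cup(F_Z\cap C)$, of cost at most $c(F)+\rho(C)\le5s$. The component of $G[Y]-F'$ containing $Z'$ lies in $C$. It therefore avoids $F_Z$, and so it lies in $Z\setminus F$. Hence it equals $Z'$, as the invariant requires.

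A processed node with no children receives one empty leaf.

Children are disjoint proper subsets of their parent, unless $F\cap Z=\emptyset$. In that case the only child is $Z$ itself. If this child is not a leaf, then $C$ is light and contains $u$, so
$$c(F')\le c(F)+\rho(C)-\rho(u)\le c(F_Z)-s/16.$$
This can happen at most 80 times in a row. Thus the tree has polynomial size. □

### 3.2. Two-Way Flows.

Fix a root weighting $\rho$. For $M\subseteq K\cap Y$, form a network from two copies of $G[Y]$ with vertex capacities $c$ and uncapacitated arcs. Write $p_1,p_2$ for the copies of $p$. For each $p\in Y$, add arcs of capacity $\rho(p)$ from a source to $p_1$ and from $p_2$ to a sink. For each $v\in M$, add an uncapacitated arc from $v_1$ to $v_2$.

An *$M$-flow* is an integral source-sink flow in this network. Its *traffic* $\nu(v)$ is the flow on the arc $v_1v_2$. Let $\lambda(M)$ be the maximum value of an $M$-flow.

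Each flow path goes from some $p$ to some $v\in M$ in the first copy, and then from $v$ to some $p'$ in the second. It follows that $\lambda$ is monotone, that $\nu(v)\le c(v)$, and that $\nu(M')\le\lambda(M')$ for $M'\subseteq M$.

LEMMA 3.4.

1. *If $\lambda(M)<4s$, we can find $F$ with $c(F)\le4s$ such that every component of $G[Y]-F$ that meets $M$ is light.*
2. *Let $\nu$ be the traffic of an $M$-flow. For every $F\subseteq Y$ and every component $C$ of $G[Y]-F$,*
$$\nu(Y\setminus C)\le2c(F)+2\rho(Y\setminus C).$$

*Proof.* (1) A minimum cut consists of vertex sets $F_1,F_2$ in the two copies, the source arcs to a set $R_1$, and the sink arcs from a set $R_2$. Put $F=F_1\cup F_2$, and let $C$ be a component that meets $M$. If $C$ contained both a vertex outside $R_1$ and a vertex outside $R_2$, some source-sink path would avoid the cut. So $C\subseteq R_1$ or $C\subseteq R_2$, and $c(F)+\rho(C)<4s$.

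(2) The paths that visit a copy of $F$ carry at most $2c(F)$. The paths with $p\notin C$ or $p'\notin C$ carry at most $2\rho(Y\setminus C)$. On every other path, $v$ is reachable from $C$ and can reach $C$ in $G[Y]-F$. Hence $v\in C$. □

### 3.3. Halving the Width.

Put
$$\delta(s)=\frac{s}{256\beta}.$$

DEFINITION 3.5. *A set $X\subseteq Y$* shelters *a terminal $v$ at scale $s$ if $v\in X$ and $L_{Y\setminus X}(v)<\delta(s)$. Let $M(X)$ be the set of terminals that $X$ shelters.*

If $X\subseteq X'$, then $M(X)\subseteq M(X')$. Our aim is to reach components that shelter nothing. In such a component, every terminal has left at least $\delta(s)$ of its fractional depth behind.

CLAIM 2. *Let $\nu$ be the total traffic of at most four flows for the root weighting $\rho$, with $\nu(Y)=4s$. Suppose that $X_1,\dots,X_r\subseteq Y$ are disjoint, that $\nu(X_j)\le s$ for all $j$, and that every terminal of positive weight is sheltered by one of these sets. Then we can find $F$ with $c(F)\le s/32$ such that every component of $G[Y]-F$ is light.*

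*Proof.* These data form a test of value less than $\delta(s)$. The test is passed, so the returned set has $c(F)\le8\beta\,\delta(s)=s/32$. Every component $C$ has $\nu(Y\setminus C)\ge s$. Applying Lemma 3.4(2) to each flow gives
$$s\le8\big(c(F)+5s-\rho(C)\big).$$
Therefore $c(F)+\rho(C)\le5s-s/8+2c(F)\le5s-s/16$. □

We first use this claim to obtain a starting decomposition.

LEMMA 3.6. *Under the hypotheses of Theorem 3.1, we can find a decomposition of $G$ of width $O(\beta H)$ whose leaves contain no terminals.*

*Proof.* Take $Y=V$, and let $s$ be the least integer greater than $256\beta H$. Every terminal is then sheltered by its singleton. Call a set good if it has no terminals, and consider a root weighting.

If $\lambda(K)<4s$, use Lemma 3.4(1). Otherwise take a $K$-flow of value $4s$. Its traffic satisfies $\nu(v)\le c(v)\le s$, so Claim 2 applies to the singletons. In both cases we have the set $F$ that Lemma 3.3 requires. □

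The next lemma is the main step.

LEMMA 3.7. *Given a decomposition $\mathcal T$ of $G[Y]$ of width at most $20s$, we can find a decomposition $\mathcal T'$ of width at most $10s$ with the following property. Each leaf $Z$ of $\mathcal T'$ comes with a set $W$ of cost at most $120s$ such that every component of $G[Z\setminus W]$ either lies in a leaf of $\mathcal T$ or shelters no terminal at scale $s$.*

*Proof.* Call a set good if it has such a $W$. Good sets are closed under taking subsets. We verify the hypothesis of Lemma 3.3, and we produce $W$ whenever we declare a set good.

Fix a root weighting. Call $X\subseteq Y$ *rich* if $\lambda(M(X))\ge s$. Supersets of rich sets are rich, and richness can be checked by a maximum flow.

*Step 1: pack or hit the rich sets.* We use the greedy argument for subgraphs of a tree decomposition, as in [23]. Start with $R=Y$ and $W=\emptyset$. While $R$ is rich and fewer than four sets have been recorded, do the following.

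* Descend from the root of $\mathcal T$ to a node $t$ such that $R\cap Z_t$ is rich, but $R\cap Z_{t'}$ is not rich for any child $t'$.
* Record the set $R\cap Z_t$.
* Add $F_t$ to $W$. If $t$ is internal, add $B_t$ as well.
* Replace $R$ by $R\setminus Z_t$.

The recorded sets are disjoint and rich. We claim that the following statement always holds:

$(*)$ Every component of $G[Y]-W$ lies in $R$, lies in a leaf of $\mathcal T$, or is not rich.

It holds initially. After a round, each new component $X$ lies in an old component. The last two alternatives pass to subsets, so we may assume that $X$ lies in the old $R$. By (D1), either $X$ lies in the new $R$, or $X\subseteq Z_t$. In the second case, either $t$ is a leaf, or (D2) places $X$ inside one of the sets $R\cap Z_{t'}$ that were not rich. This proves $(*)$.

*Step 2: four sets are recorded.* Call them $X_1,\dots,X_4$. For each $j$, take an $M(X_j)$-flow of value $s$. Claim 2 gives a set $F$ that leaves only light components.

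*Step 3: at most three sets are recorded.* Then $c(W)\le3\cdot40s=120s$, and $R$ is not rich. Let $X_1,\dots,X_r$ be the components of $G[Y]-W$ that do not lie in a leaf of $\mathcal T$. By $(*)$, none of them is rich. Put $M=\bigcup_jM(X_j)$.

If $\lambda(M)\ge4s$, take an $M$-flow of value $4s$. Its traffic has $\nu(X_j)\le\lambda(M(X_j))<s$, so Claim 2 applies again.

If $\lambda(M)<4s$, take $F$ from Lemma 3.4(1). The components that meet $M$ are light. Let $C$ be a component disjoint from $M$, and let $X$ be a component of $G[C\setminus W]$. If $X$ does not lie in a leaf of $\mathcal T$, then it lies in some $X_j$. In that case $M(X)\subseteq M\cap C=\emptyset$. Hence $C$ is good. □

### 3.4. Charging the Separators.

PROPOSITION 3.8. *Suppose that $L_V(v)\le H$ for all $v\in K$, and that we are given a decomposition of $G$ of width $b$ whose leaves contain no terminals. With polynomially many steps and separator calls, we can find either a test that is not passed, or a sequence that deletes every terminal and charges each vertex $O(\beta H+b)$. Every test used has $\nu(Y)=O(b)$.*

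*Proof.* Since there is a terminal and no leaf contains it, some splitter is nonempty, and so $b\ge16$. Choose a power of two $s_0\geq 1$ with $b\le20s_0=O(b)$. Put $s_i=s_0/2^i$ for $0\le i\le J$, where $s_J=1$.

We describe a recursive procedure $\mathrm{Clear}(Y)$, for a connected set $Y$ that contains a terminal. We apply it to each component of $G$ that contains a terminal.

Let $\mathcal T_0$ be the given decomposition, restricted to $Y$. For $i=0,\dots,J$, apply Lemma 3.7 to $\mathcal T_i$ at scale $s_i$ to obtain $\mathcal T_{i+1}$. The last decomposition has width at most 10. Every vertex costs at least 16, so all its splitters are empty. By (D2), $Y$ lies in one of its leaves.

Declare $Y$ *active*, and perform rounds $i=J,J-1,\dots,0$. At the start of round $i$, each active component lies in a leaf of $\mathcal T_{i+1}$. From each active component, delete its intersection with the set $W$ of that leaf. The resulting components that lie in a leaf of $\mathcal T_i$ remain active. The others *retire*, and by Lemma 3.7 they shelter no terminal at scale $s_i$.

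After round 0, the active components lie in leaves of $\mathcal T_0$, so they have no terminals. We now call $\mathrm{Clear}$ on each retired component that contains a terminal.

The set $Y$ shelters all of its terminals. Hence the recursive calls are on disjoint proper subsets of $Y$. There are $O(|V|)$ calls in total, and every terminal is eventually deleted.

Put $h(Y)=\max_{v\in K\cap Y}L_Y(v)$ and $\alpha=240\cdot256$. We prove by induction that $\mathrm{Clear}(Y)$ charges each vertex at most
$$\alpha\beta\,h(Y)+240s_0.$$
By the end of round $i$, a vertex has been charged at most
$$\sum_{j\ge i}120s_j\le240s_i=\alpha\beta\,\delta(s_i).$$
This proves the bound for vertices that enter no recursive call. Now suppose that a component $X$ containing a terminal retires in round $i$. Every terminal $v\in X$ satisfies
$$L_X(v)=L_Y(v)-L_{Y\setminus X}(v)\le h(Y)-\delta(s_i).$$
So the total charge to a vertex of $X$ is at most
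$$\alpha\beta\,\delta(s_i)+\alpha\beta\big(h(Y)-\delta(s_i)\big)+240s_0.$$
This completes the induction. Finally, $h(Y)\le H$, and each test has weight $4s_i$ for some $i$. □

Theorem 3.1 follows from Lemma 3.6 and Proposition 3.8.

## 4. Applications to Randomized Orders.

*Proof of Theorem 1.1.* Let $x_v(u)$ be the probability that $u$ charges $v$. Then $L_V(v)=\mathbb E[\mathrm{depth}_\pi(v)]\ge c(v)\ge1$. Use an exact separator algorithm, so that $\beta=1$. Averaging Lemma 2.3 with $O=\emptyset$ shows that every test is passed.

For $j=0,1,2,\dots$, apply Theorem 3.1 with $H=2^j$ to the terminal set $\{v:L_V(v)\le2^j\}$. Run the resulting sequences in increasing order of $j$. A vertex $v$ is deleted by the end of the first sequence with $2^j\ge L_V(v)$. By Claim 1, its total charge is $O(1+2+\dots+2^j)=O(L_V(v))$. □

The Min-Max Theorem now shows that the worst-case depth is witnessed by an average.

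COROLLARY 4.1. *For every $G$, $c$ and nonempty $K$, there is a probability distribution $p$ on $K$ such that*
$$\min_\sigma\max_{v\in K}\mathrm{depth}_\sigma(v)\ \le\ C\cdot\min_\pi\ \mathbb E_{v\sim p}[\mathrm{depth}_\pi(v)].$$

*Proof.* Consider the zero-sum game in which one player chooses an order, the other chooses a terminal, and the payoff is the terminal's depth. Let $p$ be an optimal strategy for the second player. Apply Theorem 1.1 to an optimal strategy for the first. □

## 5. Constructing an Elimination Order.

### 5.1. The Depth Polytope.

We cannot check all tests in polynomial time, but we only need those that the rounding algorithm makes. We therefore place that algorithm inside the ellipsoid method, following the round-or-cut scheme of Carr et al. [8].

LEMMA 5.1. *Given integers $D\ge1$ and $P\ge0$, polynomially many steps and separator calls suffice to do one of the following:*

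1. *find a sequence that charges each vertex $O(\beta D)$ and leaves undeleted terminals of total weight at most $8P$;*
2. *report correctly that, in every order, the terminals of depth greater than $D$ have weight greater than $P$.*

*Proof.* Use variables $x_v(u),z_v\in[0,1]$, where $z_v$ indicates that $v$ is too deep. Impose the constraints
$$L_V(v)\le D\quad\text{and}\quad x_v(v)+z_v\ge1\quad(v\in K),\qquad\sum_{v\in K}w(v)z_v\le P.\tag{5.1}$$
A test on which the separator algorithm returns $F$ gives the further linear inequality
$$\mathrm{val}(x)\ \ge\ \frac{c(F)}{\beta}\Big(\frac14-\frac{1}{\nu(Y)}\sum_v\nu(v)z_v\Big).\tag{5.2}$$

Suppose that in some order the set $O$ of terminals deeper than $D$ has weight at most $P$. Take $x$ as in Lemma 2.3, and let $z$ be the indicator of $O$. This point satisfies (5.1). It also satisfies every inequality (5.2). This is trivial when the bracket is negative, and otherwise it follows from Lemma 2.3 and $c(F)\le\beta\,\mathrm{sep}(Y,\nu)$.

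Now run the ellipsoid method. Given a query point, first check the bounds on the variables and (5.1). If they hold, put $K'=\{v:z_v\le1/8\}$. Then $w(K\setminus K')\le8P$, and $c(v)\le8D/7$ for $v\in K'$. Apply Theorem 3.1 to $K'$ with $H=D$.

If this produces a sequence, we have outcome (1). Otherwise it produces a test supported on $K'$ with $\mathrm{val}(x)<c(F)/(8\beta)$. The bracket in (5.2) is at least $1/8$, so we return (5.2) as a violated inequality.

All these inequalities have polynomial encoding length, because $\nu$ is integral and $\nu(Y)=O(\beta D)$. If outcome (1) never occurs, then after polynomially many queries the returned inequalities have no common solution [16, Chapter 6]. This proves the statement in outcome (2). □

To serve all values of $D$ at once, we use the doubling argument from minimum latency and all-norm approximation [5], [15].

*Proof of Theorem 1.2.* For $j=0,\dots,\lceil\log_2c(V)\rceil$, let $P_j$ be the minimum, over all orders, of the weight of the terminals deeper than $2^j$. With $D=2^j$, Lemma 5.1 must give outcome (1) whenever $P\ge P_j$. Binary search on $P$ therefore finds a sequence $\sigma_j$ that charges each vertex $O(\beta2^j)$ and leaves weight at most $8P_j$.

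Let $\sigma$ run $\sigma_0,\sigma_1,\dots$ in turn, and then delete the remaining vertices. By Claim 1, all terminals outside a set of weight at most $8P_j$ have depth $O(\beta2^j)$ in $\sigma$.

If $D<1$, the theorem is trivial, since all depths are at least 1. Otherwise choose the least $j$ with $2^j\ge\min(D,c(V))$. Then $2^j\le2D$, and $P_j\le w\{v\in K:\mathrm{depth}_\pi(v)>D\}$ for every $\pi$. □

### 5.2. Separator Algorithms.

LEMMA 5.2. *Suppose that $\nu$ is supported on at most $q$ vertices. There is a $\beta$-separator algorithm*

1. *with $\beta=O(\sqrt{\log q})$ for all directed graphs, in randomized polynomial time;*
2. *with $\beta=O(1)$ for undirected graphs that exclude a fixed minor, in randomized polynomial time, where the constant depends on the minor;*
3. *with $\beta=1$ for all directed graphs, in time $3^q$ times a polynomial.*

These are known tools. Part (2) follows from the constant-factor approximation for minimum-ratio vertex cuts with costs and weights in [14], by the usual repeated removal of the smaller side. Part (1) is the algorithm of Agarwal et al. [1]. We recall its proof to check the dependence on $q$.

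We use the structure theorem of [3] in the following form. Suppose that $N$ unit vectors have average squared distance $\Omega(1)$, and that their squared distances satisfy the triangle inequality. Then a randomized polynomial-time algorithm finds two sets of $\Omega(N)$ vectors whose mutual squared distances are all at least $\Delta=\Omega(1/\sqrt{\log N})$.

*Proof of (1).* Replace each vertex $v$ by an arc $v^-v^+$ of capacity $c(v)$, and each arc $uv$ by $u^+v^-$. Give $v$ a set of $\lfloor100q\,\nu(v)/\nu(Y)\rfloor$ new nodes, called tokens. Each token $p$ of $v$ has arcs $v^+p$ and $pv^-$. All arcs other than the arcs $v^-v^+$ have capacity $c(V)+1$.

After the arcs of a vertex set $F$ are removed, two distinct tokens share a component exactly when their vertices share a component of $G[Y]-F$. An optimal separator leaves at most $50q$ tokens in each component. It suffices for us to leave at most $74q$.

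Suppose that some component still has $N>74q$ tokens. Ordering the components left by the optimal separator topologically gives a directed cut of capacity at most $\mathrm{sep}(Y,\nu)$, with at least $0.15N$ of these tokens on each side.

Relax this cut by assigning unit vectors $a_y$ to the nodes, with one extra unit vector $a_0$. Require the squared distances to satisfy the triangle inequality, and require the $N$ tokens to have average squared distance at least 1. Minimize the capacity-weighted sum, over arcs $yz$, of
$$d(y,z)=|a_y-a_z|^2+|a_0-a_z|^2-|a_0-a_y|^2.$$
The function $d$ is nonnegative and satisfies the directed triangle inequality. Using the vectors $\pm a_0$ shows that the optimum is at most $8\,\mathrm{sep}(Y,\nu)$.

Apply the structure theorem to the $N$ tokens to obtain sets $A$ and $B$. Split both at a median of $|a_0-a_y|^2$ over $A$. After exchanging their names if necessary, we obtain subsets $A'$ and $B'$, each at least half as large as before, with $d(y,z)\ge\Delta$ for all $y\in A'$ and $z\in B'$. Thresholding the distance from $A'$ shows that a minimum cut from $A'$ to $B'$ costs $O(\mathrm{sep}(Y,\nu)/\Delta)$. This cut uses only vertex arcs. Removing it reduces the largest token count by a constant factor, so $O(1)$ rounds suffice. □

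*Proof of (3).* Enumerate the partitions $(A,B,R)$ of the support with $\nu(A),\nu(B)\le\frac34\nu(Y)$. For each one, delete $R$ and a minimum vertex cut from $A$ to $B$ in $G[Y]-R$. The result is $3/4$-balanced. Return the cheapest result.

Let $F^*$ be an optimal $1/2$-balanced set. Take $R$ to be the part of the support in $F^*$. List the components of $G[Y]-F^*$ so that no arc goes forward, and take $A$ to be the support in the longest prefix of weight at most $\frac34\nu(Y)$. The remaining components also weigh at most $\frac34\nu(Y)$. For this partition, the result costs at most $c(F^*)$. □

## 6. Oblivious Reductions.

### 6.1. All Symmetric Norms.

Write $\mathrm{depth}_\sigma$ for the vector of terminal depths.

THEOREM 6.1. *For arbitrary $G$, $c$ and $K$, a randomized polynomial-time algorithm finds an order $\sigma$ such that*
$$\|\mathrm{depth}_\sigma\|\le O(\sqrt{\log k})\cdot\min_\pi\|\mathrm{depth}_\pi\|$$
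*for every monotone, permutation-invariant norm on $\mathbb R^K$. If $G$ is undirected and excludes a fixed minor, the factor is $O(1)$.*

*Proof.* Apply Theorem 1.2 with $w\equiv1$ and the algorithms of Lemma 5.2. Let $a_1\ge a_2\ge\cdots$ and $b_1\ge b_2\ge\cdots$ be the terminal depths in $\sigma$ and $\pi$. Taking $D=b_i$ gives $a_{8(i-1)+1}\le C\beta b_i$ whenever the index is at most $k$.

Split $a$ into eight vectors according to the index modulo 8. Each is dominated by a permutation of $C\beta b$. Hence $\|a\|\le8C\beta\|b\|$. □

### 6.2. Treedepth and Cycle Rank.

For unit costs, the guarantee can be made independent of the number of terminals as well.

THEOREM 6.2. *Suppose that all costs are 1.*

1. *The treedepth of an undirected graph of treewidth $t$ can be approximated within $O(\sqrt{\log t})$ in randomized polynomial time.*
2. *The cycle rank $r$ of a loopless directed graph can be approximated within $O(\sqrt{\log r})$ in randomized polynomial time, and within $O(1)$ in deterministic time $2^{O(r)}n^{O(1)}$.*

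*Each algorithm outputs an order that achieves its bound.*

*Proof.* Take $K=V$, $w\equiv1$ and $P=0$. Apply Lemma 5.1 for $D=1,2,4,\dots$ until outcome (1) occurs. At that point $D$ is at most twice the optimal maximum depth.

(2) Every test has integral weights of total $O(\beta D)$, so its support has size $O(\beta D)$. Lemma 5.2(1) therefore allows $\beta=O(\sqrt{\log D})$. Alternatively, Lemma 5.2(3) allows $\beta=1$, in time $2^{O(D)}n^{O(1)}$ per call. When $r=0$, every order is optimal.

(1) Use [14] to compute a tree decomposition whose bags $Q_y$ have size at most $b=O((t+1)\sqrt{\log t})$, and root it. Let $Z_y$ consist of the vertices that occur only in bags of the subtree at $y$. Use $Q_y$ as both guard and splitter, and attach an empty leaf below each original leaf. This satisfies (D1) and (D2).

In Lemma 5.1, apply Proposition 3.8 to this decomposition in place of Theorem 3.1. All tests now have support of size $O(b)$, so we can take $\beta=O(\sqrt{\log t})$. The resulting depth is $O(\beta D+b)$. The treedepth is at least $t+1$, which gives the stated ratio. □

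### 6.3. Searching with Query Costs.

Suppose that a target is hidden at a terminal of an undirected graph. A query at $u$ costs $c(u)$. It either finds the target at $u$, or removes $u$ and names the remaining component that contains the target. The search ends when the target is queried.

Deterministic strategies correspond to orders, and the cost of finding $v$ is its depth. Thus Theorem 1.1 says that randomization saves at most a constant factor, for all targets simultaneously.

COROLLARY 6.3. *On trees, and more generally on undirected graphs that exclude a fixed minor, the optimal worst-case search cost can be approximated within a constant in randomized polynomial time, for arbitrary positive integer query costs.*

*Proof.* Apply Theorem 6.1 with the maximum norm. □

For trees, Dereniowski et al. [12] gave an approximation scheme in quasi-polynomial time, and the ratio $O(\sqrt{\log n})$ in polynomial time.

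## 7. Discussion.

A path has balanced separators of size one, but its treedepth is logarithmic. So a constant-loss reduction needs a lower bound that adds the costs of separators from different levels. The tests of §2.2 provide one. A test ignores the charges that come from inside a terminal's own set, and those charges remain available to later recursive calls.

As in [21], the structural theorem leads to a polytope, and an approximate cut algorithm supplies its separating hyperplanes. Here the graph itself is never replaced. The dependence on $k$ comes from Lemma 3.4, which converts a question about an arbitrary guard into one about weights on the terminals. This is why the reduction does not pay for a sparsifier, and why it applies to directed graphs and vertex costs.

Our constants are large, and the use of the ellipsoid method makes the algorithm impractical as stated.

## 8. Open Questions.

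OPEN QUESTION 1. *Does a $\beta$-approximation for treedepth with vertex costs yield an $O(\beta)$-separator algorithm?*

A positive answer would show that the two problems have the same approximability in undirected graphs, up to a constant.

OPEN QUESTION 2. *What is the least constant for which Theorem 1.1 holds?*
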